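# A Short Proof of a Berry-Esseen Bound for Frequency Polygons of Mixing Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Yang, Xing and Li (2018) stated a Berry-Esseen bound for the frequency polygon of a stationary, polynomially mixing random field whose marginal density has a bounded derivative and whose conditional densities are bounded. Under their hypotheses we give a short proof by Stein's method, with no blocks and no coupling. The statement needs one correction. The bound holds, in a sharper form, when the estimator is divided by its standard deviation. With the asymptotic standard deviation used in the original statement, it holds if and only if the relative error of the asymptotic variance obeys the same bound, and this can fail for independent data. For exponentially strongly mixing fields and bin width $C\hat{\mathbf n}^{-1/5}$, we obtain the rate $\hat{\mathbf n}^{-1/5+\eta}$ for every $\eta>0$ in the original normalization.

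## Keywords

Frequency Polygon, Berry-Esseen Bound, Stein's Method, Mixing Random Field

## 1. Introduction

Fix $N\ge1$ and consider a strictly stationary real random field $\{X_{\mathbf i}:\mathbf i\in Z^N\}$ with marginal density $f$. For $\mathbf n=(n_1,\dots,n_N)$, put $\Lambda=\{\mathbf i:1\le i_k\le n_k,\ 1\le k\le N\}$ and $\hat{\mathbf n}=n_1\cdots n_N$. All limits are taken as $\min_k n_k\to\infty$ with the ratios $n_k/n_l$ bounded. Distances and the norm $\|\cdot\|$ are Euclidean.

For $G\subset Z^N$, write $\mathcal B(G)=\sigma(X_{\mathbf i};\mathbf i\in G)$. Dependence is controlled by the condition

$$\alpha(G,G'):=\sup_{A\in\mathcal B(G),\,B\in\mathcal B(G')}|P(AB)-P(A)P(B)|\le C\,h(\operatorname{Card}G,\operatorname{Card}G')\,\varphi(\operatorname{dist}(G,G')).\tag{1}$$

Here $\varphi$ decreases to zero, and $h$ is positive, symmetric and nondecreasing in both arguments. Strong mixing is the case $h\equiv1$. Two usual weaker conditions are $h(m,m')\le\min\{m,m'\}$ and $h(m,m')\le(m+m'+1)^{\tilde k}$.

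The frequency polygon was analysed by Scott [1]. Its asymptotic normality for mixing random fields was proved by Carbon *et al.* [2] using blocks, and by El Machkouri [3] using Lindeberg's method. Yang *et al.* [4] stated a rate, and theirs is the only argument for that bound known to us. It divides the sample into $2^N$ families of blocks. It then combines Rio's coupling [5], a moment inequality of Gao *et al.* [6], the variance formula of [2], a perturbation lemma and the classical Berry-Esseen theorem.

This paper replaces that argument by a variance estimate and one identity, applied at each site. The only result quoted in the proof is the basic inequality of Stein's method [7], which concerns a single random variable and involves neither sums nor dependence.

The technique is a known one. Bolthausen [8] and Takahata [9] applied Stein's ideas to mixing random fields, and the device of two nested neighbourhoods is taken from Barbour *et al.* [10]. For bounds with Lipschitz test functions under mixing conditions, see Sunklodas [11], Liu and Austern [12] and Cong *et al.* [13]. Our observation is that a very crude form of the technique suffices here. The summands are uniformly small, so only second moments of local sums are needed. Moreover, the bound of [4] can absorb the square root lost in passing from smooth test functions to distribution functions.

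Theorem 1 of [4] cannot be proved exactly as printed, because it omits the error of the asymptotic variance and is false in general (Example 1). Under the same hypotheses, we prove its bound for the exactly standardized estimator, and we prove the printed bound in every case in which it is true.

Section 2 states the results, Section 3 contains three lemmas, and Section 4 gives the proofs. Constants $C$ may change from line to line. They may depend on the field, on the point $x$ and on fixed exponents, but not on $\mathbf n$, on sites or on radii.

## 2. Main Results

The field is observed on $\Lambda$. Let $b=b_{\mathbf n}\to0$ be the bin width and let $I_k=[(k-1)b,kb)$. Fix $x$ and write $x=(k_0+t)b$ with $k_0\in Z$ and $-1/2\le t<1/2$. The frequency polygon at $x$ is

$$f_{\mathbf n}(x)=\frac1{\hat{\mathbf n}b}\sum_{\mathbf i\in\Lambda}K(X_{\mathbf i}),\qquad K=\left(\tfrac12-t\right)\mathbf 1_{I_{k_0}}+\left(\tfrac12+t\right)\mathbf 1_{I_{k_0+1}}.\tag{2}$$

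The assumptions are those of [4].

**Assumption (A1)** The derivative of $f$ exists and is bounded. For $\mathbf i\ne\mathbf j$, the conditional density of $X_{\mathbf j}$ given $X_{\mathbf i}$ is bounded by a constant $M$ independent of $\mathbf i$ and $\mathbf j$.

**Assumption (A2)** Condition (1) holds, and $\varphi(u)=O(u^{-\theta})$ with $\theta>2N$.

When $f(x)>0$, define

$$\sigma_{\mathbf n}^2=\left(\tfrac12+2t^2\right)f(x),\qquad S_{\mathbf n}=\frac{(\hat{\mathbf n}b)^{1/2}[f_{\mathbf n}(x)-Ef_{\mathbf n}(x)]}{\sigma_{\mathbf n}},\qquad v_{\mathbf n}^2=\operatorname{Var}S_{\mathbf n}.$$

**Proposition 1.** *If (A1) and (A2) hold and $f(x)>0$, then $v_{\mathbf n}^2=1+O(b^{1-2N/\theta})$.*

Let $\Phi$ be the standard normal distribution function, and put

$$D_{\mathbf n}=\sup_u|P(S_{\mathbf n}/v_{\mathbf n}<u)-\Phi(u)|,\qquad \Delta_{\mathbf n}=\sup_u|P(S_{\mathbf n}<u)-\Phi(u)|.$$

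Thus $D_{\mathbf n}$ corresponds to the exact variance of $f_{\mathbf n}(x)$, and $\Delta_{\mathbf n}$ to the asymptotic variance. For integers $p=p_{\mathbf n}$ and $q=q_{\mathbf n}$, the rate considered in [4] is

$$\tau_{\mathbf n}=\tau_1^{1/3}+\tau_2+\tau_3^{1/2}+\tau_4^{1/3},$$

where

$$\tau_1=q/p,\qquad \tau_2=(\hat{\mathbf n}b)^{-1/2}p^N,\qquad \tau_3=(\hat{\mathbf n}/b)^{1/2}q^{-\theta}h(\hat{\mathbf n},p^N),\qquad \tau_4=b^{-1}p^Nq^{-\theta}.$$

**Theorem 1.** *Let (A1) and (A2) hold and let $f(x)>0$. Suppose that $p,q\to\infty$ and $\tau_1,\tau_2,\tau_3\to0$. Then:*

1) $D_{\mathbf n}=O\big((\tau_1^N\tau_2+\tau_3)^{1/2}\big)$, *and in particular* $D_{\mathbf n}=O(\tau_{\mathbf n})$;

2) $\Delta_{\mathbf n}=O\big(\tau_{\mathbf n}+b^{1-2N/\theta}\big)$;

3) $\Delta_{\mathbf n}=O(\tau_{\mathbf n})$ *if and only if* $v_{\mathbf n}^2-1=O(\tau_{\mathbf n})$.

**Remark 1.** Theorem 1 of [4] asserts $\Delta_{\mathbf n}=O(\tau_{\mathbf n})$ with no condition on $v_{\mathbf n}$. The gap is in display (31) there. The Berry-Esseen theorem is applied to a sum whose variance is identified, in their display (41), only up to $o(1)$. Example 1 in Section 4 shows that the condition in 3) is not automatic.

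For polynomial bin widths, the bounds take the following form.

**Theorem 2.** *Let (A1) and (A2) hold and let $f(x)>0$. Suppose that $b=C\hat{\mathbf n}^{-\nu}$ with $0<\nu<1$, and that $h(m,2)=O(m^\kappa)$ with $\kappa\ge0$. If $0<\varepsilon<1$ and*

$$\theta\ge\frac{(1+\nu+2\kappa)N}{(1-\nu)\varepsilon}+\frac{2(1-\varepsilon)N}{(1+3N)\varepsilon},\tag{3}$$

*then, with $\rho=\frac{(1-\nu)(1-\varepsilon)}{2(1+3N)}$,*

$$D_{\mathbf n}=O(\hat{\mathbf n}^{-\rho}),\qquad \Delta_{\mathbf n}=O\big(\hat{\mathbf n}^{-\rho}+\hat{\mathbf n}^{-\nu(1-2N/\theta)}\big).$$

The three cases of Theorem 2 in [4] satisfy (3) with $\kappa=0$, $0$ and $\tilde k$ respectively. The last term is missing from that theorem. It can be dropped when $\nu(1-2N/\theta)\ge\rho$, for instance when $\nu\ge1/5$ and $\theta\ge4N$.

**Corollary 1.** *Let (A1) and (1) hold, with $\varphi$ decaying exponentially and $h(m,2)$ growing at most polynomially. If $f(x)>0$ and $b=C\hat{\mathbf n}^{-1/5}$, then $\Delta_{\mathbf n}=O(\hat{\mathbf n}^{-1/5+\eta})$ for every $\eta>0$.*

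**Remark 2.** For $h\equiv1$, the exponent stated in [4] in this situation is $2/(5(1+3N))\le1/10$. Corollary 1 therefore confirms and improves that statement.

## 3. Lemmas

The first lemma is the classical covariance inequality; see Ibragimov [14].

**Lemma 1.** *If $U$ and $V$ are bounded and measurable with respect to $\mathcal B(G)$ and $\mathcal B(G')$ respectively, then $|\operatorname{Cov}(U,V)|\le4\|U\|_\infty\|V\|_\infty\,\alpha(G,G')$.*

**Proof.** We have $\operatorname{Cov}(U,V)=\iint\operatorname{Cov}(\mathbf 1_{\{U>y\}},\mathbf 1_{\{V>z\}})\,dy\,dz$, where $|y|\le\|U\|_\infty$ and $|z|\le\|V\|_\infty$. The integrand is at most $\alpha(G,G')$ in absolute value. ∎

The second is Stein's inequality. Let $\mathcal T$ be the class of differentiable functions $g$ with $|g|\le1$, $|g'|\le1$ and $|g'(y)-g'(z)|\le|y-z|$.

**Lemma 2.** *There is an absolute constant $C$ such that every centred random variable $S$ with standard deviation $v\in[1/2,2]$ satisfies*

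$$\sup_u|P(S/v<u)-\Phi(u)|^2\le C\sup_{g\in\mathcal T}\big|E[Sg(S)]-v^2Eg'(S)\big|.$$

For $v=1$ this is Proposition 1.2 combined with Theorem 3.1 in Ross [15]. The general case follows by applying it to $S/v$, since $g(\cdot/v)/4\in\mathcal T$ whenever $g\in\mathcal T$.

From now on assume (A1), (A2), $f(x)>0$ and $b\le1$. Put

$$\delta=(\hat{\mathbf n}b)^{-1/2},\qquad \xi_{\mathbf i}=\delta\sigma_{\mathbf n}^{-1}[K(X_{\mathbf i})-EK(X_{\mathbf i})].$$

All sums over sites are restricted to $\Lambda$. Then $S_{\mathbf n}=\sum_{\mathbf i}\xi_{\mathbf i}$. Also $|\xi_{\mathbf i}|\le C\delta$, because $0\le K\le1$ and $\sigma_{\mathbf n}^2\ge f(x)/2$. The last lemma uses the usual separation of near and distant pairs, as in [3].

**Lemma 3.** *Uniformly in $\mathbf i\in\Lambda$, $r\ge1$ and $G\subset\Lambda$,*

$$\sum_{\mathbf j:\|\mathbf j-\mathbf i\|>r}|E\xi_{\mathbf i}\xi_{\mathbf j}|\le C\delta^2r^{N-\theta},\tag{4}$$

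$$E\Big(\sum_{\mathbf j\in G}\xi_{\mathbf j}\Big)^2=\frac{\operatorname{Card}G}{\hat{\mathbf n}}\big[1+O(b^{1-2N/\theta})\big].\tag{5}$$

**Proof.** For $\mathbf i\ne\mathbf j$, Lemma 1 gives $|E\xi_{\mathbf i}\xi_{\mathbf j}|\le C\delta^2\|\mathbf i-\mathbf j\|^{-\theta}$. Summation yields (4).

The function $K$ vanishes outside an interval of length $2b$ containing $x$, on which $f=f(x)+O(b)$. Moreover $\int K^2=(\frac12+2t^2)b$. Hence, for $\mathbf i\ne\mathbf j$,

$$EK(X_{\mathbf i})=O(b),\qquad EK^2(X_{\mathbf i})=b\sigma_{\mathbf n}^2+O(b^2),\qquad E[K(X_{\mathbf i})K(X_{\mathbf j})]\le2Mb\,EK(X_{\mathbf i})=O(b^2).$$

It follows that $E\xi_{\mathbf i}^2=\hat{\mathbf n}^{-1}[1+O(b)]$ and $|E\xi_{\mathbf i}\xi_{\mathbf j}|\le C\delta^2b^2$. Using (4) with $r=b^{-2/\theta}$, we get

$$\sum_{\mathbf j:\mathbf j\ne\mathbf i}|E\xi_{\mathbf i}\xi_{\mathbf j}|\le C\delta^2(r^Nb^2+r^{N-\theta})\le C\hat{\mathbf n}^{-1}b^{1-2N/\theta}.$$

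Expanding the square gives (5). ∎

Proposition 1 is the case $G=\Lambda$ of (5).

## 4. Proofs

**Proof of Theorem 1.** Write $S=S_{\mathbf n}$ and $v=v_{\mathbf n}$, and take $\mathbf n$ so large that $1/2\le v\le2$. We show that, for every $q\ge1$,

$$D_{\mathbf n}^2\le C(\delta q^N+\hat{\mathbf n}\delta a),\qquad\text{where } a=h(\hat{\mathbf n},2)\,q^{-\theta}.\tag{6}$$

Since $D_{\mathbf n}\le1$, we may assume $\delta q^N\le1$. Fix $g\in\mathcal T$ and $\mathbf i\in\Lambda$, and set

$$\xi=\xi_{\mathbf i},\qquad A=\sum_{\|\mathbf j-\mathbf i\|\le q}\xi_{\mathbf j},\qquad B=\sum_{\|\mathbf j-\mathbf i\|\le2q}\xi_{\mathbf j}.$$

Because $E\xi=0$, we have the identity

$$\begin{aligned}
E[\xi g(S)]-E[\xi S]\,Eg'(S)={}&E\big[\xi\{g(S)-g(S-A)-Ag'(S)\}\big]\\
&+\operatorname{Cov}\big(\xi A,\;g'(S)-g'(S-B)\big)\\
&+\operatorname{Cov}\big(\xi,\;g(S-A)\big)\\
&+\operatorname{Cov}\big(\xi A,\;g'(S-B)\big)\\
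&-E[\xi(S-A)]\,Eg'(S).
\end{aligned}\tag{7}$$

Indeed, if the terms on the right are called $R_1,\dots,R_5$, then $R_1+R_3=E[\xi g(S)]-E[\xi Ag'(S)]$ and $R_2+R_4=E[\xi Ag'(S)]-E[\xi A]\,Eg'(S)$.

Taylor's formula, the Cauchy-Schwarz inequality and (5) give

$$|R_1|+|R_2|\le C\delta\big[EA^2+(EA^2\,EB^2)^{1/2}\big]\le C\delta q^N/\hat{\mathbf n}.$$

The sites in $S-A$ are at distance more than $q$ from $\mathbf i$, so $|R_3|\le C\delta a$ by Lemma 1. Likewise, $\xi A$ is a sum of at most $Cq^N$ products $\xi_{\mathbf i}\xi_{\mathbf j}$, and each of these pairs $\{\mathbf i,\mathbf j\}$ is at distance more than $q$ from the sites in $S-B$. Hence $|R_4|\le Cq^N\delta^2a$. Finally, (4) and $h(\hat{\mathbf n},2)\ge h(1,1)>0$ give $|R_5|\le Cq^N\delta^2a$.

As $\delta q^N\le1$, the left side of (7) is at most $C(\delta q^N/\hat{\mathbf n}+\delta a)$ in absolute value. Its sum over $\mathbf i\in\Lambda$ is $E[Sg(S)]-v^2Eg'(S)$, so Lemma 2 proves (6).

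Now $\delta q^N=\tau_1^N\tau_2$, and $\hat{\mathbf n}\delta a\le\tau_3$ once $p\ge2$. Also $(\tau_1^N\tau_2)^{1/2}\le\tau_1^N+\tau_2\le\tau_{\mathbf n}$ once $\tau_1\le1$. This proves 1).

To change the normalization, let $d(v)=\sup_u|\Phi(u/v)-\Phi(u)|$. The triangle inequality and the mean value theorem give

$$|\Delta_{\mathbf n}-d(v)|\le D_{\mathbf n},\qquad C^{-1}|v^2-1|\le d(v)\le C|v^2-1|.\tag{8}$$

The upper bound on $d(v)$ uses the boundedness of $u\Phi'(u)$, and the lower bound comes from $u=1$. Statements 2) and 3) follow from (8), statement 1) and Proposition 1. ∎

**Proof of Theorem 2.** In (6) take $q=\lceil\hat{\mathbf n}^s\rceil$ with $s=(1-\nu)\varepsilon/(2N)$. Then $\delta q^N=O(\hat{\mathbf n}^{-(1+3N)\rho})$. Condition (3) says that $\theta s\ge(1+\nu)/2+\kappa+2\rho$, so $\hat{\mathbf n}\delta a=O(\hat{\mathbf n}^{-2\rho})$. Thus $D_{\mathbf n}=O(\hat{\mathbf n}^{-\rho})$. The bound on $\Delta_{\mathbf n}$ follows from (8) and Proposition 1. ∎

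**Proof of Corollary 1.** In (6) take $q=\lceil\hat{\mathbf n}^{2\eta/N}\rceil$, so that $\delta q^N=O(\hat{\mathbf n}^{-2/5+2\eta})$. Assumption (A2) holds for every $\theta>2N$. Choose $\theta$ so large that $\hat{\mathbf n}\delta a=O(\hat{\mathbf n}^{-2/5})$ and $2N/(5\theta)\le\eta$, and apply (8) and Proposition 1. ∎

It remains to show that the correction to [4] is necessary.

**Example 1.** Let the $X_{\mathbf i}$ be independent standard normal variables and let $x=0$. Then (A1) holds, and (A2) holds with $h\equiv1$ and any $\theta>2N$. Here $K=\frac12\mathbf 1_{[-b,b)}$ and $\sigma_{\mathbf n}^2=f(0)/2$. With $w=P(|X_{\mathbf i}|<b)=2f(0)b+O(b^3)$, we find

$$v_{\mathbf n}^2=\frac{w(1-w)}{2f(0)b}=1-2f(0)b+O(b^2).$$

Take

$$b=\hat{\mathbf n}^{-1/(25N)},\qquad p=\lceil\hat{\mathbf n}^{1/(4N)}\rceil,\qquad q=\lceil\hat{\mathbf n}^{1/(8N)}\rceil,\qquad\theta=8N.$$

Then $\tau_1^{1/3}=O(\hat{\mathbf n}^{-1/(24N)})$, while $\tau_2$, $\tau_3^{1/2}$ and $\tau_4^{1/3}$ are $O(\hat{\mathbf n}^{-1/5})$. So all hypotheses of Theorem 1 hold, and $\tau_{\mathbf n}=o(b)$. By (8), however, $\Delta_{\mathbf n}\ge b/C$ for large $\mathbf n$. Hence $\Delta_{\mathbf n}$ is not $O(\tau_{\mathbf n})$.

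The same field and bin width contradict Theorem 2 of [4], applied with $\varepsilon=1/2$ and large $\theta$, because then $\rho>1/(25N)$.

## 5. Conclusion

Under (A1) and (A2), the normal approximation of the frequency polygon at a point of positive density follows from the variance estimate (5) and the identity (7). Under the hypotheses of [4], the bound stated there is valid for the exactly standardized estimator, and its term $\tau_4$ is not needed. Using the asymptotic variance adds an error of order $|v_{\mathbf n}^2-1|=O(b^{1-2N/\theta})$, which cannot in general be omitted.
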